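# Limits on Correcting Overestimation under Uniform Approximation Errors

Claude

*Autonomous unpublished manuscript*

Thrun and Schwartz showed that the max in Q-Learning turns zero-mean approximation errors into overestimation, and they suggested offsetting it. We ask how much any replacement for the max can achieve when each stored Q-value carries one independent error, uniform on a known interval $[-\varepsilon,\varepsilon]$. We measure the root-mean-square error of the start state's value, in the worst case over real rewards, for large effective horizon $H$. In a corridor, where all $n$ actions of a state share a successor, the max incurs an error of order $\varepsilon H$, with or without a constant pseudo-cost. We prove that the best possible error there has order $\varepsilon H^{n/(n+1)}$ for each fixed $n\ge3$, order $\varepsilon H^{3/4}$ for $n=2$, and order $\varepsilon H/\ln H$ for all $n\ge\ln^2H$. For intermediate $n$ we determine the logarithm of the possible gain up to a constant factor. In a branching environment with two actions and quadratically many states in the episode length, no correction gains more than a constant factor.

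## 1 Introduction

Thrun and Schwartz [18] modeled a function approximator as a source of independent errors, uniform on $[-\varepsilon,\varepsilon]$. They found that maximizing over $n$ equally good actions overestimates by $\varepsilon\frac{n-1}{n+1}$ on average, and concluded that learning paths of length $L$ requires $\varepsilon$ to be of order $1/L$ or smaller. Among their remedies was to estimate the overestimation and charge it as a pseudo-cost. They did not determine how far such a correction could go.

Many corrections have since been proposed, including Double Q-Learning [19], explicit bias terms [13], softmax backups [17], and the average or minimum of several approximators [1, 12]. Their analyses concern particular rules. The accumulation of bias over long horizons remains a practical obstacle [14].

Statistical theory says more about arbitrary rules. The largest of several normal means has no unbiased estimator (see [3] and the survey in [20]). The closest quantitative result is due to Cai and Low [6], who found the minimax rate for a sum of absolute values of normal means. This amounts to a corridor with two actions and Gaussian errors, where the best error has order $L/\sqrt{\ln L}$. Polyanskiy and Wu [16] showed that, under regularity conditions, minimax rates for such sums are given by an optimization over pairs of priors. That optimization must be solved anew for each problem. To our knowledge it has not been solved for maxima under uniform errors, with either a fixed or a growing number of actions.

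This paper gives matching rules and lower bounds for that problem. In a corridor with a fixed number of actions, the accuracy required of the approximator can be relaxed by a power of the horizon, and we find the exact power. The gain shrinks as actions are added. From $\ln^2H$ actions onward, it stays at order $\ln H$.

We borrow several tools. Periodic inversion formulas for uniform noise are standard in deconvolution [11], where the zeros of its characteristic function are also known to affect rates [10]. Our corridor lower bounds use two priors, as in [6, 16]. For many actions they pass through an erasure channel, and are close to the lower bounds for lossy population recovery [7, 15]. We use the approximate degree of OR [5, 8] and its dual interpretation [4]. The branching example adapts the hidden-path argument of Arias-Castro, Candès, Helgason and Zeitouni [2].

## 2 Correcting a Single Update

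Let a state $s'$ have $n\ge2$ actions with target values $q\in\mathbb R^n$. The approximator returns $q+Y$, where the coordinates of $Y$ are independent and uniform on $[-\varepsilon,\varepsilon]$. We assume throughout that $\varepsilon$ is known. A *backup rule* is a measurable function $g:\mathbb R^n\to\mathbb R$ used in place of the max:

$$Q(s,a)\ \longleftarrow\ r_s^a+\gamma\, g\big(Q^{\rm approx}(s',\cdot)\big).\tag{1}$$

Its *bias* is $\sup_q|E[g(q+Y)]-\max_aq_a|$, and its *deviation* is $\sup_q\sqrt{\operatorname{Var}g(q+Y)}$. It is *equivariant* if adding a constant to all its arguments adds the same constant to its value. Below, $c$ and $C$ denote positive universal constants, and $c_n$ and $C_n$ denote positive constants depending only on $n$.

The max overestimates by $\varepsilon\frac{n-1}{n+1}$ when all targets are equal, and by zero when one is far ahead. Subtracting a constant can therefore at best halve its bias. Other rules do much better.

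**Lemma.** *Let $0<\beta\le1/2$ and $\kappa=\max(4,n+1)$. For each of the following quantities there is an equivariant rule with bias at most $\beta\varepsilon$ and deviation at most that quantity:*

*(a) $C_n\,\varepsilon\,\beta^{-(\kappa-2)/2}$;*

*(b) $\varepsilon\, e^{C/\beta}$;*

*(c) $\varepsilon\,(n/\beta)^{CD}$, where $D=\min\big(n,\sqrt{n\ln(1/\beta)}\big)$.*

All proofs are in the Appendix. The rules are built from expressions of the form

$$G_\ell(x)=\int_{-\infty}^{\infty}\Big(\mathbf 1[t>0]-\prod_{a=1}^n\ell(x_a-t)\Big)\,dt.\tag{2}$$

If $\ell$ is the step function $\mathbf 1_{(-\infty,0)}$, then $G_\ell$ is the max. We instead choose $\ell$ so that it resembles a step *after* averaging over the error. This requires a train of narrow spikes, which create variance. The main difficulty is to let the spikes fade at the right speed, so that both bounds hold for every target vector.

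Thrun and Schwartz derive their accuracy requirement from the condition that $\gamma^{L-1}-\gamma^L$ be at least the expected overestimation of one update. By the Lemma, a suitable rule meets this condition for any $\varepsilon$, any $L$ and any $\gamma\in(0,1)$. A limit that applies to all rules must therefore account for variance.

## 3 Bounds for Corrected Q-Learning in a Corridor

Consider a deterministic environment whose states lie in levels $0,\dots,L$. Each action advances one level, and level $L$ is terminal. The transitions are known, and the rewards are arbitrary real numbers. For $0<\gamma\le1$, the *effective horizon* is

$$H=1+\gamma+\dots+\gamma^{L-1}.$$

Values are stored from the last level to the first according to

$$Q^{\rm approx}(s,a)=r_s^a+\gamma\hat V(s')+Y_s^a,\tag{3}$$

where $s'$ is the successor and $\hat V=0$ at terminal states. The errors $Y_s^a$ are independent, uniform on $[-\varepsilon,\varepsilon]$, and drawn once.

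Q-Learning sets $\hat V(s)=\max_aQ^{\rm approx}(s,a)$. We allow a *learner* to choose $\hat V(s)$ as any randomized function of all values stored so far. It has no other record of the rewards. Writing $s_0$ for the start state and $V^*$ for the optimal value, we study

$$\mathcal E=\inf_{\text{learners}}\ \sup_{\text{rewards}}\ \Big(E\big[(\hat V(s_0)-V^*(s_0))^2\big]\Big)^{1/2}.$$

A *corridor* has one state per level and $n$ actions per nonterminal state. Let $r_i$ and $Y_i$ be the reward and error vectors at level $i$. An equivariant rule gives

$$\hat V(s_0)-V^*(s_0)=\sum_{i<L}\gamma^i\big(g(r_i+Y_i)-\max_a r_i^a\big).$$

Any other rule gives the same identity if the learner subtracts $\gamma\hat V(s')$ before applying it and adds this amount back afterwards. The summands are independent, so a rule with bias at most $\beta\varepsilon$ and deviation $\sigma$ shows that

$$\mathcal E\le\beta\varepsilon H+\sigma\sqrt H.\tag{4}$$

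For comparison, the max with any constant pseudo-cost has worst-case error at least $\frac{n-1}{2(n+1)}\varepsilon H$.

**Case 1.** Suppose that the number of actions is fixed.

**Theorem 1.** *In a corridor with $n\ge2$ actions and $H\ge C_n$,*

$$c_n\,\varepsilon H^{1-1/\kappa}\ \le\ \mathcal E\ \le\ C_n\,\varepsilon H^{1-1/\kappa},\qquad \kappa=\max(4,n+1).$$

Two obstacles produce this exponent. The first consists of nearly tied actions, whose differences show only when the errors fall near the ends of their intervals. It gives $H^{n/(n+1)}$. The second consists of patterns of period $2\varepsilon$ in the distribution of the rewards, which uniform errors almost erase. It gives $H^{3/4}$ and dominates for two actions. This second construction uses rewards of typical size $\varepsilon H^{1/4}$. All our other lower bounds use rewards of size $O(\varepsilon)$.

**Case 2.** Now let the number of actions grow with the horizon.

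**Theorem 2.** *In a corridor with $H\ge C$, we have $\mathcal E\le C\varepsilon H/\ln H$ for every $n$. If $n\ge\ln^2H$, then also $\mathcal E\ge c\,\varepsilon H/\ln H$.*

The next theorem connects the two cases.

**Theorem 3.** *In a corridor with $n\ge2$ actions and $H\ge C$,*

$$c\,\psi\ \le\ \ln\frac{\varepsilon H}{\mathcal E}\ \le\ C\psi,\qquad\text{where}\quad \psi=\frac{\ln H}{n}+\Big(\frac{\ln^2H}{n}\Big)^{1/3}+\ln\ln H.$$

There are thus three regimes. The first term of $\psi$ dominates up to about $\sqrt{\ln H}$ actions, the second up to about $\ln^2H/(\ln\ln H)^3$ actions, and the third thereafter.

The lower bounds also determine the variance needed to correct a single update.

**Corollary.** *For fixed $n$ and sufficiently small $\beta$, every rule with bias at most $\beta\varepsilon$ has deviation at least $c_n\varepsilon\beta^{-(\kappa-2)/2}$. If $\beta\le c$ and $n\ge\beta^{-2}$, every such rule has deviation at least $\varepsilon e^{c/\beta}$.*

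## 4 A Branching Environment

In a corridor, all actions of a state inherit the same error from later levels, so the rule has only the local errors to correct. When actions lead to different states, the inherited errors compete as well. This can remove the gain entirely.

**Theorem 4.** *For every $L$ there is a deterministic transition structure with two actions per nonterminal state and at most $2L(L+1)$ states such that, whenever $H\ge3$,*

$$c\,\varepsilon H\le\mathcal E\le\varepsilon H.$$

*The uncorrected max satisfies the upper bound.*

Table 1 restates the results as accuracy requirements.

**Table 1:** Order of the worst-case error, and of the largest $\varepsilon$ at which the start value can be estimated to a fixed accuracy.

| Environment and learner | Error | Tolerable $\varepsilon$ |
|---|---|---|
| Corridor, max with a constant pseudo-cost | $\varepsilon H$ | $1/H$ |
| Corridor, best learner, $n=2$ | $\varepsilon H^{3/4}$ | $H^{-3/4}$ |
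| Corridor, best learner, fixed $n\ge3$ | $\varepsilon H^{n/(n+1)}$ | $H^{-n/(n+1)}$ |
| Corridor, best learner, $n\ge\ln^2H$ | $\varepsilon H/\ln H$ | $(\ln H)/H$ |
| Environment of Theorem 4, best learner | $\varepsilon H$ | $1/H$ |

## 5 Discussion

The results bear on the proposal to offset overestimation in three ways.

- Pseudo-costs can improve the order of the error if they depend on the stored values. Each of our rules can be read as the max minus such a cost. In Theorems 1 and 2, a cost computed from one state alone is optimal up to a constant factor among all learners.

- Expected overestimation is an incomplete measure of a rule. It can be made arbitrarily small, but with many actions a reduction to $\beta\varepsilon$ forces a variance exponential in $1/\beta$.

- A fixed number of additional approximators does not remove the limits in Theorems 2–4. If every value is stored in $J$ approximators with independent errors, the lower bounds on $\mathcal E$ in those theorems hold after division by $J$. This covers double, averaged and maxmin backups in the present model.

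Our upper bounds rely on independent errors with exactly the assumed distribution, including its sharp edges. They are statements about that model, and we have not tested the rules with actual approximators. Our lower bounds concern learners that store targets as in (3), and do not cover schemes that encode targets before storing them. Unlike the goal-reaching analysis in [18], we allow rewards at every step. Finally, all our results concern the accuracy of values. An accurate start value does not by itself tell the agent which of several nearly tied actions is best.

## References

[1] O. Anschel, N. Baram, and N. Shimkin, "Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning," in *Proceedings of ICML*, 2017.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Annals of Statistics*, vol. 36, 2008.

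[3] S. Blumenthal and A. Cohen, "Estimation of the larger of two normal means," *Journal of the American Statistical Association*, vol. 63, 1968.

[4] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *Proceedings of CRYPTO*, 2016.

[5] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," in *Proceedings of FOCS*, 1999.

[6] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, 2011.

[7] A. De, R. O'Donnell, and R. Servedio, "Sharp bounds for population recovery," arXiv:1703.01474, 2017.

[8] R. de Wolf, "A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions," arXiv:0802.1816, 2008.

[9] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

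[10] A. Goldenshluger and T. Kim, "Density deconvolution with non-standard error distributions: Rates of convergence and adaptive estimation," arXiv:2101.02491, 2021.

[11] P. Groeneboom and G. Jongbloed, "Density estimation in the uniform deconvolution model," *Statistica Neerlandica*, vol. 57, 2003.

[12] Q. Lan, Y. Pan, A. Fyshe, and M. White, "Maxmin Q-learning: Controlling the estimation bias of Q-learning," in *Proceedings of ICLR*, 2020.

[13] D. Lee, B. Defourny, and W. B. Powell, "Bias-corrected Q-learning to control max-operator bias in Q-learning," in *Proceedings of IEEE ADPRL*, 2013.

[14] S. Park et al., "Horizon reduction makes RL scalable," arXiv:2506.04168, 2025.

[15] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proceedings of COLT*, 2017.

[16] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

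[17] Z. Song, R. Parr, and L. Carin, "Revisiting the softmax Bellman operator: New benefits and new perspective," in *Proceedings of ICML*, 2019.

[18] S. Thrun and A. Schwartz, "Issues in using function approximation for reinforcement learning," in *Proceedings of the Fourth Connectionist Models Summer School*, 1993.

[19] H. van Hasselt, "Double Q-learning," in *Advances in Neural Information Processing Systems 23*, 2010.

[20] H. van Hasselt, "Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average," arXiv:1302.7175, 2013.

## Appendix: Proofs

We choose units so that $2\varepsilon=1$ and subtract $1/2$ from the stored values. A state then has targets $\theta_a$ and observations $X_a=\theta_a-U_a$, with the $U_a$ independent and uniform on $[0,1]$.

We use the following theorem [5, 8]. For $2^{-n}\le\delta\le1/3$, let $\deg_\delta(n)$ be the least degree of a real polynomial within $\delta$ of OR at every point of $\{0,1\}^n$. Then

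$$c\sqrt{n\ln(1/\delta)}\le\deg_\delta(n)\le C\sqrt{n\ln(1/\delta)}.\tag{5}$$

By symmetrization, the approximation can be taken to be a polynomial in the number of ones. Degree $n$ suffices for zero error.

### Lemma

Number the actions so that the gaps $d_a=\max\theta-\theta_a$ satisfy $0=d_1\le d_2\le\dots\le d_n$. A *kernel* is a bounded measurable function that equals $1$ on $(-\infty,0)$ and vanishes for large arguments. For a kernel $\ell$ and any $M\ge\max x$,

$$G_\ell(x)=M-\int_{-\infty}^M\prod_a\ell(x_a-t)\,dt.\tag{6}$$

In particular, $G_\ell$ is equivariant. Write $\bar\ell(y)=\int_{y-1}^y\ell$. Independence and Fubini's theorem give

$$E[G_\ell(X)]-\max\theta=-\int_0^\infty\prod_a\bar\ell(y-d_a)\,dy.\tag{7}$$

Call $\ell$ *$\eta$-tame* if $|\bar\ell|\le1$, if $\bar\ell$ is nonincreasing from $1$ to $0$ on $[0,1]$, and if

$$\int_1^\infty\bar\ell^{\,2}\le\eta,\qquad\Big|\int_I\bar\ell\,\Big|\le\eta\quad\text{for every interval }I\subset[1,\infty).$$

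For such a kernel,

$$\Big|\int_1^\infty\prod_a\bar\ell(y-d_a)\,dy\Big|\le2\eta.\tag{8}$$

Indeed, on $[1,d_2+1]$ the product over $a\ge2$ is nonincreasing with values in $[0,1]$. The second mean value theorem bounds this part of the integral by $\eta$. On $[d_2+1,\infty)$, apply Cauchy–Schwarz to the first two factors and bound the others by $1$.

**Part (a), bias.** Fix an integer $R\ge2$ and $0<\alpha\le2$. For $k\ge1$ let $h_k=\min(1,(k/R)^\alpha)$. Let $\varphi_k$ be the uniform density on the interval of length $h_k$ centered at $1/2$, and let $\Phi_k$ be its distribution function. Call $[k-1,k)$ *cell $k$*. The *$(\alpha,R)$-comb* is the kernel

$$\ell(k-1+u)=1-\varphi_k(u),\qquad k\ge1,\ 0\le u<1.$$

It vanishes on $[R-1,\infty)$. Integration gives

$$\bar\ell(u)=1-\Phi_1(u),\qquad\bar\ell(k-1+u)=\Phi_{k-1}(u)-\Phi_k(u)\quad(k\ge2).$$

On cell $k\ge2$, the function $\bar\ell$ thus has integral zero, has support of length at most $h_k$, and satisfies

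$$|\bar\ell|\le\tfrac12(1-h_{k-1}/h_k)\le1/k.$$

It vanishes on cells $k>R$.

Put $B=\sum_{k=1}^Rh_k/k^2$. Then $\int_1^\infty\bar\ell^{\,2}\le B$. An interval covers at most two cells partially, and $h_k/k\le\max(h_1,1/R)\le B$ for $k\le R$. Hence the comb is $2B$-tame. The integral in (7) over $[0,1]$ is within $h_1/2$ of $1/2$. By (8), the rule $G_\ell+1/2$ has bias at most $5B$.

**Part (a), deviation.** Take $M=\max\theta$ in (6). The factor $\ell(X_1-t)$ vanishes for $t<M-R$, so only the intervals $I_j=[M-j,M-j+1]$ with $1\le j\le R$ contribute. For a bounded function $f$, let

$$\nu_j(f,a)=\sup_{t\in I_j}\|f(X_a-t)\|_2.$$

Suppose $f_1,\dots,f_n$ are bounded and $|f_1|$ has integral at most $8$ on every unit interval. This condition holds for a comb and for a difference of two combs. Cauchy–Schwarz with weight $|f_1(X_1-t)|$, followed by independence, gives

$$\Big\|\int_{I_j}\prod_af_a(X_a-t)\,dt\Big\|_2\le8\prod_{a\ge2}\nu_j(f_a,a).\tag{9}$$

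Any coordinate can take the role of the first.

Now let $f$ be an $(\alpha,R')$-comb with $R'\le R$ and widths $h_k$. The integral of $f^2$ is at most $1/h_k$ over cell $k\in\{1,\dots,R'\}$, and at most $1$ over any other cell. For $t\in I_j$, the argument $X_a-t$ lies in $[j-d_a-2,\,j-d_a]$. This interval overlaps at most three cells, and each cell is overlapped for at most three values of $j$. Therefore, for $p\ge1$,

$$\sum_{j=1}^R\nu_j(f,a)^p\le C_p\Big(R+\sum_{k=1}^{R'}h_k^{-p/2}\Big).\tag{10}$$

By (9), (10) and Hölder's inequality, $G_\ell$ has deviation at most $C_n\sum_{k=1}^Rh_k^{-(n-1)/2}$.

For $n=2$, take $\alpha=3/2$. The bias is $O(1/R)$ and the deviation is $O(R)$.

For $n\ge4$, take $\alpha=3/4$. The bias is $O(R^{-3/4})$. Since $3(n-1)/8>1$, the deviation is at most $C_nR^{3(n-1)/8}$.

Choosing $R$ of order $\beta^{-1}$ and $\beta^{-4/3}$, respectively, proves (a) in these cases.

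**Part (a), three actions.** Here we combine two combs. Let $R=\rho^3$ for an integer $\rho\ge2$. Let $\ell$ be the $(3/2,R)$-comb and $f$ the $(3/2,\rho^2)$-comb. Put $v=\ell-f$ and $\chi=\mathbf 1_{(-\infty,0)}$. A subscript $a$ now denotes evaluation at $x_a-t$. Define the equivariant rule

$$g=\frac12+G_\ell+\int\Big(v_1v_2v_3+\sum_{\rm cyc}v_1v_2(f_3-\chi_3)\Big)dt,$$

where the sum runs over cyclic permutations of the indices.

The rule $\frac12+G_\ell$ has bias $O(1/R)$, as above. Both combs have $h_k\le k^{3/2}/R$. On cell $k\ge2$, each of $|\bar\ell|^3$ and $|\bar f|^3$ therefore has integral at most $k^{-3/2}/R$, and each of $\bar\ell^{\,2}$ and $\bar f^{\,2}$ has integral at most $1/R$. On cell $1$, the function $\bar v$ is bounded by $1$ and has support of length at most $1/R$. It vanishes on $(-\infty,0]$. Consequently,

$$\int|\bar v|^3=O(1/R),\qquad\int_I\bar v^{\,2}=O(1/R)\quad\text{for every unit interval }I.$$

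Moreover, $\bar f-\bar\chi$ vanishes on $(-\infty,0]$, is bounded by $1$ on $[0,1]$, and satisfies $\int_1^\infty|\bar f-\bar\chi|^3=O(1/R)$. Taking expectations replaces each factor in the added integral by its barred version at $\theta_a-t$. Hölder's inequality and Cauchy–Schwarz bound the result by $O(1/R)$. So $g$ has bias $O(1/R)$.

For the deviation, expand $\ell=f+v$ to obtain

$$g(X)=M+\frac12-\int_{M-R}^M\Big(f_1f_2f_3+\sum_{\rm cyc}v_1f_2f_3+\sum_{\rm cyc}v_1v_2\chi_3\Big)dt.$$

Apply (9) to each product, with its first factor as the weight. By (10),

$$\sum_j\nu_j(f,a)^2=O(R),\qquad\sum_j\nu_j(v,a)\le\sum_j\big(\nu_j(\ell,a)+\nu_j(f,a)\big)=O(R).$$

Also $\nu_j(\chi,a)\le1$. The deviation is thus $O(R)$, and taking $R$ of order $1/\beta$ completes (a).

**A construction for parts (b) and (c).** A *profile* is a Lipschitz function $\omega$ on $(-\infty,1]$ that equals $1$ on $(-\infty,0]$, has $-2\le\omega'\le0$, and satisfies $\omega(1)=0$. Extend $1+\omega'$ periodically from $[0,1)$ to a function $z$. Then $|z|\le1$, and $z$ has mean zero, so it has a periodic antiderivative $Z$.

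Given $0<\eta\le1$, let $\tau$ equal $1$ on $[0,1]$, decrease with slope $-\eta$ until it reaches $0$, and then remain $0$. Define a kernel by $\ell=\tau z$ on $[0,\infty)$. Then $\bar\ell=\omega$ on $(-\infty,1]$. For $y\ge1$, integration by parts gives

$$\bar\ell(y)=\int_0^1\tau'(y-u)\big(Z(y)-Z(y-u)\big)\,du.$$

For each $u$, the second factor is periodic in $y$, has mean zero, and is bounded by $1$. The first equals $-\eta$ on an interval of length $1/\eta$ and vanishes elsewhere. On $[1,\infty)$ we therefore have $|\bar\ell|\le\eta$, $\int|\bar\ell|\le1$, and $|\int_I\bar\ell|\le\eta$ for all intervals $I$. Thus $\ell$ is $\eta$-tame. By (6), $|G_\ell(x)-\max x|\le2/\eta$.

Take finitely many profiles $\omega_j$, with kernels $\ell_j$, and coefficients $c_j$ summing to $1$. Put $S=\sum_j|c_j|$. By (7) and (8), the equivariant rule $\sum_jc_jG_{\ell_j}$ satisfies

$$\text{bias}\le\sup_{d}\int_0^1\Big|\sum_jc_j\prod_a\omega_j(y-d_a)\Big|dy+2\eta S,\qquad\text{deviation}\le1+\frac{2S}\eta.\tag{11}$$

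Below we write $y_a=\max(y-d_a,0)$, so that $y_1=y$.

**Part (b).** Let $T_K$ be the Chebyshev polynomial of degree $K$, and consider the Fejér polynomial

$$F(x)=\frac{1-T_K(2x-1)}{2K^2(1-x)}.$$

On $[-1,1]$ we have $|T_K|\le1$ and $|T_K'|\le T_K'(1)=K^2$. Hence $F(1)=1$, and

$$0\le F(x)\le\min\Big(1,\frac1{K^2(1-x)}\Big)\quad\text{on }[0,1).$$

All zeros of $F$ lie in $[0,1)$, so the absolute values of its coefficients sum to $|F(-1)|\le6^K$.

Write $F(x)^2=\sum_{j\le2K-2}c_jx^j$, so that $\sum_j c_j=1$ and $S\le36^K$. Use the profiles given on $[0,1]$ by $\omega_j(y)=(1-y)e^{-jy/(2K)}$. With $\Lambda=\sum_ay_a\ge y$, the integrand in (11) is

$$F\big(e^{-\Lambda/(2K)}\big)^2\prod_a(1-y_a)\le\min\Big(1,\frac{16}{K^2y^2}\Big).$$

Its integral is at most $8/K$. Taking $\eta=36^{-K}/K$ gives bias at most $10/K$ and deviation at most $1+2K\cdot36^{2K}$. Now set $K=\lceil20/\beta\rceil$.

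**Part (c).** Let $h=\beta/10$. By (5), or by exact interpolation when $h<2^{-n}$, there is a polynomial $p$ of degree $d\le\min(n,CD)$ with

$$p(0)=1,\qquad|p(N)|\le2h\quad(N=1,\dots,n).$$

Write $p(N)=\sum_{k\le d}\alpha_k\binom Nk$. The $\alpha_k$ are the finite differences of $p$ at zero, so $\alpha_0=1$ and $|\alpha_k|\le2^k$.

On polynomials $P$ of degree at most $n$, with the supremum norm on $[0,1]$, define

$$\mathcal L(P)=\sum_{k\le d}\alpha_k(-h)^{-k}\frac{P^{(k)}(0)}{k!}.$$

Markov's inequality $\|P'\|\le2n^2\|P\|$ (see [9]) gives $\|\mathcal L\|\le e(4n^2/h)^d$. The dual unit ball of this finite-dimensional space is the convex hull of the point evaluations and their negatives. Hence $\mathcal L(P)=\sum_jc_jP(w_j)$ for finitely many $w_j\in[0,1]$, with $S\le e(4n^2/h)^d$ and $\sum_jc_j=\mathcal L(1)=1$.

Use the profiles given on $[0,1]$ by $\omega_j(y)=(1-y)(1-w_j\min(y,h))$. Let $N$ be a sum of independent Bernoulli variables with means $b_a=\min(y_a/h,1)$. The coefficient of $w^k$ in $\prod_a(1-whb_a)$ is $(-h)^kE\binom Nk$. The integrand in (11) is therefore

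$$|E[p(N)]|\prod_a(1-y_a).$$

This is always at most $1$. For $y\ge h$ we have $b_1=1$, so $N\ge1$ and the integrand is at most $2h$. Taking $\eta=h/S$ gives bias at most $5h=\beta\varepsilon$ and deviation at most $1+2S^2/h$, which proves (c). □

### A two-prior bound

By backward induction in (3), every learner's output is a randomized function of the variables $r_s^a+Y_s^a$. It therefore suffices to bound estimators that observe these variables.

Let $\pi_0,\pi_1$ be priors on $\theta\in\mathbb R^n$, and let $P_0,P_1$ be the resulting laws of $X$. Suppose that

$$\mathrm{TV}(P_0,P_1)\le\frac1{4H}\qquad\text{or}\qquad\chi^2(P_1\|P_0)\le\frac1{4H}.$$

Suppose also that, for some function $f$, the variable $\max\theta-f(X)$ has standard deviation at most $\sigma$ under each prior, and that its two means differ by at least $\Delta$. Then, in a corridor,

$$\mathcal E\ge H\Delta/5-\sigma\sqrt H.\tag{12}$$

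To prove this, draw the first $m=\lceil H\rceil$ reward vectors independently from $\pi_j$ and set the others to zero. Since $m\le2H$, the two laws of the observations are within total variation $1/2$. In the second case this follows from $\mathrm{TV}\le\frac12\sqrt{(1+\chi^2)^m-1}$. Since $\gamma\ge1-1/H$, we also have $\sum_{i<m}\gamma^i\ge(1-1/e)H$.

Subtract $\sum_{i<m}\gamma^if(X_i)$ from both $V^*(s_0)$ and $\hat V(s_0)$, where $X_i$ is the observation vector at level $i$. The first difference has standard deviation at most $\sigma\sqrt H$, and its means $\mu_0,\mu_1$ satisfy $|\mu_0-\mu_1|\ge(1-1/e)H\Delta$. The second difference is a statistic $T$. Integrate

$$(T-\mu_0)^2+(T-\mu_1)^2\ge(\mu_0-\mu_1)^2/2$$

against the minimum of the two observation densities. For some $j$ this gives $E_j(T-\mu_j)^2\ge(\mu_0-\mu_1)^2/8$. The triangle inequality in $L^2$ now yields (12).

### Theorem 1

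The upper bound follows from (4) and part (a) of the Lemma with $\beta=H^{-1/\kappa}$.

**Lower bound for $n\ge3$.** Let $h=\frac18H^{-1/(n+1)}$. Under $\pi_j$, with probability $1/2$ draw $\theta$ uniformly from $[-1,3]^n$. Otherwise put $\theta_a=t+hb_a$, where $t$ is uniform on $[0,1]$ and $b$ is an independent uniform vector of parity $j$ in $\{0,1\}^n$. Only even parity permits $b=0$, so the means of $\max\theta$ differ by $\Delta=2^{-n}h$.

Put $\zeta=\mathbf 1_{[-1,0]}-\mathbf 1_{[h-1,h]}$. The observation densities satisfy

$$p_0(x)-p_1(x)=2^{-n}\int_0^1\prod_a\zeta(x_a-t)\,dt.$$

Since $|\zeta|\le1$ and $\int|\zeta|=2h$, this difference has supremum norm at most $2^{1-n}h$ and $L^1$ norm at most $h^n$. It is supported in $[-1,2]^n$, where the uniform component ensures $p_0\ge4^{-n}/2$. Therefore

$$\chi^2(P_1\|P_0)\le2^{n+2}h^{n+1}\le\frac1{4H}.$$

Apply (12) with $f=0$ and $\sigma=2$.

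**Lower bound for $n=2$.** Let $\rho=H^{1/4}$, and define

$$p(t)=\frac{e^{-|t|/\rho}}{2\rho},\qquad W(t)=\frac{p(t)\sin2\pi t}{8},\qquad w=W'.$$

Since $|p'|=p/\rho\le p$, we have $|w|\le p$. Also $\int w=0$. Thus

$$p(\theta_1)p(\theta_2)\pm w(\theta_1)w(\theta_2)$$

are probability densities, which we take as the priors.

The observation densities are $q(x_1)q(x_2)\pm z(x_1)z(x_2)$, where

$$q(x)=\int_x^{x+1}p,\qquad z(x)=W(x+1)-W(x)=\frac{(p(x+1)-p(x))\sin2\pi x}{8}.$$

The variation of $p$ on $[x,x+1]$ is $q(x)/\rho$. Hence $|z|\le q/(8\rho)$, and

$$\chi^2(P_1\|P_0)\le\frac{64}{63}\Big(\frac{2}{64\rho^2}\Big)^2\le\frac1{4H}.$$

The antiderivative $Z(x)=\int_{-\infty}^xz$ satisfies

$$Z(x)=\int_x^{x+1}W=\frac18\int_x^{x+1}(p(t)-p(x))\sin2\pi t\,dt,$$

so $|Z|\le q/(8\rho)$ as well.

Representation (2) of the max gives

$$\iint\max(\theta_1,\theta_2)\,w(\theta_1)w(\theta_2)\,d\theta_1d\theta_2=-\int W^2,$$

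and likewise for $z$ and $Z$. The means of $\max\theta-\max X$ therefore differ by $\Delta=2\,|\int W^2-\int Z^2|$. Now

$$\int W^2=\frac1{512\rho}\Big(1-\frac1{1+4\pi^2\rho^2}\Big),\qquad\int Z^2\le\frac{\sup q}{64\rho^2}\le\frac1{128\rho^3}.$$

Thus $\Delta\ge c/\rho$ for large $H$. Since $\max\theta-\max X\in[0,1]$, inequality (12) applies with $f=\max$ and $\sigma=1/2$. It gives $\mathcal E\ge cH^{3/4}$. □

### Theorems 2 and 3

Write $\lambda=\ln H$.

**Upper bounds on $\mathcal E$.** In part (b) of the Lemma take $\beta=4C/\lambda$, so that the deviation is at most $H^{1/4}$. Then (4) gives $\mathcal E=O(H/\lambda)$ for every $n$.

Next let $u=c_0\max\big(\lambda/n,(\lambda^2/n)^{1/3}\big)$, where $c_0<1$ is a small constant. Suppose $u\ge\ln\lambda\ge1$. Then $n<\lambda^2\le e^{2u}$. Part (c) with $\beta=e^{-u}$ gives deviation at most $e^{3CuD}$, where

$$u\le uD=\min(nu,\sqrt n\,u^{3/2})\le c_0\lambda.$$

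If $(3C+1)c_0\le1/2$, then (4) gives $\mathcal E\le2He^{-u}$. Together with the previous paragraph, this shows that $\mathcal E=O(He^{-\max(u,\ln\lambda)})$ in all cases. Since $\max(u,\ln\lambda)\ge c_0\psi/3$ and $\psi\ge\ln\lambda$, the left inequality of Theorem 3 follows for large $H$.

**Lower bounds on $\mathcal E$.** Use $n'\le n$ of the actions and give the others reward zero. Let $2^{-n'}\le\delta\le1/3$ and $d=\deg_\delta(n')$. By linear programming duality, there is a signed measure on $\{0,1\}^{n'}$ with $\ell^1$ norm one that annihilates all polynomials of degree below $d$ and integrates OR to more than $\delta$. Twice its positive and negative parts are probability distributions for a vector $b$. They agree on every set of fewer than $d$ coordinates, and their probabilities of $b\ne0$ differ by at least $2\delta$.

Put $\theta=hb$, where

$$h=\frac{d}{en'}(4H)^{-1/d}<1.$$

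The two possible laws of $X_a$ have a common part of mass $1-h$. We can thus generate $X$ by revealing each $b_a$ independently with probability $h$, drawing from the common part when $b_a$ is hidden and from the appropriate remainder when it is revealed. If fewer than $d$ coordinates are revealed, both priors give the same law. Hence

$$\mathrm{TV}(P_0,P_1)\le\binom{n'}dh^d\le\frac1{4H}.$$

By (12) with $f=0$, $\Delta=2\delta h$ and $\sigma=h/2$,

$$\mathcal E\ge h\big(2\delta H/5-\sqrt H/2\big).\tag{13}$$

If $n\ge\lambda^2$, take $n'=\lceil\lambda^2\rceil$ and $\delta=1/3$. By (5), $d\ge c\lambda$, so $h\ge c'/\lambda$. This proves the lower bound of Theorem 2, and with it the right inequality of Theorem 3 for these $n$.

If $n<\lambda^2$, take $n'=n$ and $\delta=e^{-v}$, where $v=\min\big(n\ln2,\,2(\lambda^2/n)^{1/3}\big)$. Then $2^{-n}\le\delta\le1/3$ and $d\ge c\sqrt{nv}$. For large $H$ we have $\delta\ge H^{-1/4}$, so (13) gives $\mathcal E\ge h\delta H/5$. Finally,

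$$\ln\frac1{h\delta}\le\ln(en)+\frac{2\lambda}{c\sqrt{nv}}+v\le C\psi.\qquad\square$$

### Corollary

Take $\gamma=1$, so that $H=L$ can be any positive integer. Consider a rule with bias at most $\beta\varepsilon$ and deviation $\sigma$.

Let $c_n$ be the constant of Theorem 1, and choose $H=\lfloor(c_n/(2\beta))^\kappa\rfloor$. Then (4) gives $\sigma\ge\frac12c_n\varepsilon H^{1/2-1/\kappa}$, which proves the first claim.

Let $c\le1$ be the constant of Theorem 2, and choose $H=\lfloor e^{c/(2\beta)}\rfloor$. If $n\ge\beta^{-2}$, then $n\ge\ln^2H$, and (4) gives $\sigma\ge c\,\varepsilon\sqrt H/(2\ln H)$. This proves the second claim. □

### Theorem 4

The max changes by at most the largest change in its arguments. Induction in (3) therefore bounds the error of Q-Learning by $\varepsilon H$.

For the lower bound let $k=\lceil\log_2L\rceil$. The states are pairs $(i,x)$ with $0\le i\le L$ and $x\in\{0,1\}^k$, and the start state is $(0,0^k)$. Action $a\in\{0,1\}$ increases $i$, deletes the first bit of $x$, and appends $a$. We call a state-action pair an edge.

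Put $m=\lceil H/2\rceil\ge2$, $q=2^{-12}$ and $h=q/5$. For $i<m$ we have $\gamma^i\ge1-i/H\ge1/2$. Edges $e$ leaving these levels receive rewards $hb_e$, and later edges receive zero. Under the first prior, the $b_e$ are independent Bernoulli variables with mean $q$. Under the second, we additionally set $b_e=1$ along a uniformly random path of $m$ actions from the start.

Under the second prior, $V^*(s_0)\ge hm/2$. Under the first, a union bound over paths and subsets of their edges gives

$$\Pr[V^*(s_0)>hm/4]\le2^m\,2^m\,q^{m/4}=2^{-m}.$$

It remains to show that the priors are hard to distinguish. For the observation on one edge, consider the likelihood ratio of $b_e=1$ against the first prior. Under that prior it has mean $1$ and second moment $1-h+h/q\le6/5$. The full observation laws therefore satisfy

$$1+\chi^2\le E[(6/5)^N],$$

where $N$ counts the edges shared by two independent random paths.

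Let $j\in\{0,\dots,k\}$ be the length of the common suffix of the two paths' current strings. In one step, $j$ becomes $0$ or $\min(j+1,k)$, each with probability $1/2$. An edge is shared exactly when $j$ moves from $k$ to $k$.

Put $\phi(j)=1+2^{j-k-2}$. From any $j$, the expected next value of $\phi$, weighted by $6/5$ when an edge is shared, equals $\phi(j)+2^{-k-3}$. This is at most $(1+2^{-k-3})\phi(j)$. Since $\phi\ge1$ and $m\le2^k$,

$$E[(6/5)^N]\le\phi(k)(1+2^{-k-3})^m\le\tfrac54e^{1/8}<2.$$

The total variation distance is thus below $1/2$. The two error probabilities of the test that compares $\hat V(s_0)$ with $3hm/8$ must sum to at least $1/2$. It follows that the probabilities of

$$|\hat V(s_0)-V^*(s_0)|\ge hm/8$$

under the two priors sum to at least $1/2-2^{-m}\ge1/4$. Hence $\mathcal E\ge cH$. □

### Several approximators

Suppose each value is stored $J$ times with independent errors. In the lower-bound constructions for Theorems 2–4, replace the rewards $hb$ by $hb/J$. The two possible laws of an edge's $J$ observations are uniform on unit cubes whose intersection has volume $(1-h/J)^J\ge1-h$. The bounds on total variation and on the second moment therefore remain valid, while all optimal values are divided by $J$. □
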